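# The Round Complexity of Fair Federated Unlearning with Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Lin, Cao and Luo give two formulations of fair federated unlearning (FU). One caps the loss increase of every remaining client. The other combines their verification and fairness metrics as $2V+Q$. We study mechanisms that receive, in each round, every client's loss and one reweighted sum of exact gradients. Suppose the losses are $\mu$-strongly convex and $L$-smooth, and each client's gradient is within $\zeta$ of the average. We show that additive accuracy $\nu$ takes

$$\widetilde\Theta\Big(\sqrt{L/\mu}+\big(\zeta^2/(\mu\nu)\big)^{1/3}\Big)$$

rounds in both formulations. The lower bound needs enough clients and dimensions, a large enough bound on the initial gap, and a cap of at most $\zeta^2/(16\mu)$. It covers randomized mechanisms that are fair only in expectation, and its second term arises on instances where ordinary unlearning takes one round. A new mechanism matches it up to logarithmic factors.

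## 1 Introduction

When clients withdraw from a federation, the server moves the model towards the optimum of those who remain. If the data are heterogeneous, this move helps some remaining clients and hurts others. Shao et al. [1] quantify the effect and propose a mechanism to limit it. In each round, clients report their losses, the server reweights them, and their updates are aggregated.

**The cost of fairness.** That paper gives a number of rounds sufficient for its mechanism [1, Lemma 6.8] and observes that this number grows with heterogeneity. It does not show that any growth is necessary. Without fairness, accelerated gradient descent needs $\widetilde O(\sqrt\kappa)$ rounds, where $\kappa=L/\mu$, however different the clients are. With fairness, smoothing [2] gives $\widetilde O(\sqrt\kappa+\rho^{1/2})$ rounds, where $\rho=\zeta^2/(\mu\nu)$.

***Q:** How many rounds does fairness add to unlearning when the server sees only losses and aggregated gradients?*

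**Contributions.** We answer this question for smooth, strongly convex losses with exact gradients and uniformly bounded heterogeneity.

1. **Lower bound (Section 5).** In the regime stated in the abstract, every such mechanism needs $\Omega(\sqrt\kappa+\rho^{1/3})$ rounds. The term $\rho^{1/3}$ remains if the retrained model is given for free, and if clients take any number of local gradient steps with step sizes set by the server.
2. **Matching mechanism (Section 6).** In every dimension, $\widetilde O(\sqrt\kappa+\rho^{1/3})$ rounds suffice. The costs of conditioning and heterogeneity add, even though the differences between clients' gradients change with the model.

## 2 Related Work

**Fairness in FL and FU.** Client reweighting is used for worst-client objectives [3], bounded group loss [4] and penalties on the spread of losses [5]. In unlearning, [1] applies fairness to *changes* in loss. Recent lower bounds for unlearning concern statistical risk [6] and memorization [7]. Ours concerns the rounds spent on fairness.

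**Optimization with many constraints.** Zhang and Lan [8] solve smooth constrained problems with nearly as few gradient evaluations as unconstrained ones. Each evaluation returns the gradient of every constraint. Their variant that uses only products with the Jacobian needs order $\nu^{-1/2}$ products in the strongly convex case. Carmon et al. [9, 10] accelerate minimization over small balls and apply it to the softmax of many losses. Our outer iteration is a form of their ball acceleration.

**Matrix games.** For $\kappa=1$ our problems are regularized bilinear games, and the closest results come from that setting. For linear separability with margin $\varepsilon$, Kornowski and Shamir [11] show that deterministic algorithms need $\widetilde\Omega(\varepsilon^{-2/3})$ matrix–vector products. Karmarkar, O'Carroll and Sidford [12] attain this rate for matrix games. It corresponds to our $\rho^{1/3}$ with $\zeta=1$ and $\mu=\nu=\varepsilon$. We take from [12] the idea of maintaining low-rank models of a reweighted matrix along a dyadic decomposition of the iterates.

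We go beyond these results in two ways. Our upper bound allows nonlinear losses at only the additive cost $\sqrt\kappa$. Our lower bound allows randomization and guarantees in expectation, and it loses no logarithm. Its proof uses the fact that the unexplored part of a Gaussian matrix stays Gaussian, an approach used by Braverman et al. [13] for regression.

## 3 Preliminaries

**Federated Unlearning (FU).** The server holds a trained model $w^o\in\mathbb R^d$. After a withdrawal, $n$ clients remain, with losses $f_i$ and known positive weights $p_i$ summing to one. Write $F=\sum_i p_if_i$, which is $F_{-\mathcal J}$ in [1], and let $w^{r*}$ minimize $F$.

**Setting.** An *aggregating mechanism* has the following form. Its choices may be randomized and may depend on everything it has seen. Arithmetic is exact, and server computation is not counted.

> **Algorithm 1: Aggregating mechanism.** In each of $T$ rounds:
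> 1. The server broadcasts a model $w$, and every remaining client reports $f_i(w)$.
> 2. The server chooses real coefficients $c_i$ and receives $\sum_i c_i\nabla f_i(w)$.
>
> The server then outputs a model $W$.

This is the communication pattern of the fairness mechanism in [1, Algorithm 3] with one local step. Remark 5.5 treats more local steps.

## 4 FU Metrics

For a possibly random model $W$, define

$$V(W)=\mathbb E F(W)-F(w^{r*}),\qquad \Delta_i(W)=\mathbb E f_i(W)-f_i(w^o),$$

$$\bar\Delta(W)=\sum_ip_i\Delta_i(W)=V(W)-V(w^o),\qquad Q(W)=\sum_ip_i|\Delta_i(W)-\bar\Delta(W)|.$$

Here $V$ and $Q$ are the verification and local fairness metrics of [1]. That paper measures $Q$ from the exact optimum of the original federation, which equals $w^o$ in our hard instances.

**Definition 4.1 (Capped unlearning, CAP).** Given $\epsilon\ge0$, let $V^*_\epsilon=\min\{V(w):\max_i\Delta_i(w)\le\epsilon\}$. A *$\nu$-solution* satisfies $V(W)\le V_\epsilon^*+\nu$ and $\max_i\Delta_i(W)\le\epsilon+\nu$.

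**Definition 4.2 (Deviation-penalized unlearning, DEV).** A *$\nu$-solution* satisfies $2V(W)+Q(W)\le\min_w(2V(w)+Q(w))+\nu$.

CAP is problem P4 of [1]. The objective of DEV is the one considered in [1, Theorem 5.11].

## 5 Theoretical Analysis: A Lower Bound on Rounds

We first state the assumptions. Proofs of all lemmas and theorems are in the appendices.

**Assumption 5.1 (Curvature).** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 5.2 (Initial gap and heterogeneity).** We have $V(w^o)\le D$. On the set $\mathcal W=\{w:V(w)\le2D\}$, every client satisfies $\|\nabla f_i(w)-\nabla F(w)\|\le\zeta$.

The server knows $\mu,L,D$ and $\zeta$. A gradient bound $G$ as in [1, Assumption 6.1] gives $\zeta\le2G$.

The lower bound rests on the following lemma. It says that after $o(m)$ products, an algorithm's output is nearly orthogonal to the solution of a Gaussian linear system.

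**Lemma 5.3.** Let $m\ge16$, let $A\in\mathbb R^{m\times m}$ have independent standard Gaussian entries, and let $v=A^{-1}b$ for a fixed unit vector $b$. Suppose a randomized algorithm makes at most $k-1$ adaptive queries of the form $Ay$ or $A^\top y$, where $k\le m/2$, and outputs $x$. Then

$$\mathbb E\left[\frac{\cos^2\angle(x,v)}{\|v\|^2}\right]=O(k/m).$$

The cosine is taken to be zero when $x=0$.

**Theorem 5.4 (Lower bound).** There are absolute constants $c_0,C_0>0$ with the following property. Let $\nu>0$ and $0\le\epsilon\le\zeta^2/(16\mu)$, with $\epsilon=0$ for DEV. Let $D\ge C_0(\epsilon+\nu\sqrt\kappa)$. Fix either problem. If a $T$-round aggregating mechanism returns a $\nu$-solution on every $n$-client instance in $\mathbb R^d$ satisfying Assumptions 5.1 and 5.2, then

$$T+1\ \ge\ c_0\Big(\min\{n,d,\rho^{1/3}\}+\min\{d,\sqrt\kappa\}\Big).$$

**Remark 5.5.**

- *Fairness causes the first term.* In its hard instances, every Hessian is $\mu I$ and $F$ is public. One gradient step reaches $w^{r*}$.
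- *Local steps do not remove it.* On these instances, any number of local gradient steps from $w$ ends at $w-c_i\nabla f_i(w)$, where $c_i$ depends only on the step sizes. If the server sets the step sizes, one round of Algorithm 1 simulates the aggregate.
- *The range of caps is optimal up to a constant.* Put $R=\|w^{r*}-w^o\|$. Then $\Delta_i(w^{r*})\le\zeta R-\mu R^2/2\le\zeta^2/(2\mu)$, so retraining meets every cap $\epsilon\ge\zeta^2/(2\mu)$.

## 6 Optimizing Fair FU at the Optimal Rate

### 6.1 FU Mechanism Design

**A common form.** Both problems reduce to minimizing an average of maxima,

$$\Psi(w)=\sum_j\pi_j\max_{i\in I_j}h_i(w),\qquad\text{with }\ \Psi\ge\bar\Delta\ \text{ and }\ \Psi(w^o)=0.\tag{1}$$

Here $\pi$ is a probability vector, and the groups $I_j$ are disjoint and have size at most $n+1$. Each $h_i$ is one of $f_1,\dots,f_n,F$ plus a known constant.

For DEV, take $\Psi=\sum_ip_i\max\{\Delta_i,\bar\Delta\}$, so that $2V+Q=2V(w^o)+2\Psi$. For CAP, we search over $t\in[0,D]$ using

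$$\Psi_t=\max\{\bar\Delta,\ \Delta_1-\epsilon-t,\ \dots,\ \Delta_n-\epsilon-t\}.$$

**Phases.** A phase receives $\Gamma\le D$ and a model $x_0$ satisfying

$$\Psi(x_0)\le0,\qquad \Psi(x_0)-\min\Psi\le\Gamma.\tag{2}$$

Its goal is to reduce the gap to $\Gamma/2$. Its parameters are

$$\ell=\ln(n+2),\quad\theta=\frac{\Gamma}{4\ell},\quad\gamma^2=\zeta^2+L\theta,\quad N=\Big\lceil\sqrt\kappa+\Big(\frac{400\ell^2\gamma^2}{\mu\Gamma}\Big)^{1/3}\Big\rceil,$$

$$\tau=\mu N^2,\quad r=\frac\theta{10\gamma},\quad\delta=\frac\Gamma{16N},\quad s=\sqrt{\frac\Gamma{4\mu N}}.$$

The choice of $N$ gives

$$\tau\ge L,\qquad\tau\ge400\gamma^2\delta/\theta^2,\qquad\gamma^2/\theta\le\tau N,\qquad Nr\ge s.\tag{3}$$

The phase works with the smoothed objective

$$H(w)=\theta\sum_j\pi_j\ln\sum_{i\in I_j}e^{h_i(w)/\theta}.$$

One round gives $H(w)$ and $\nabla H(w)$. Since $\Psi\le H\le\Psi+\Gamma/4$, conditions (1) and (2) imply

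$$H(x_0)-\min H\le2\Gamma,\qquad\{w:H(w)\le H(x_0)\}\subseteq\mathcal W.\tag{4}$$

**Disagreement matrix.** Let $q_i(w)\propto e^{h_i(w)/\theta}$, normalized within each group. Let $M(w)$ have, for $i\in I_j$, the row

$$\sqrt{\pi_jq_i(w)/\theta}\,\Big(\nabla h_i(w)-\sum_{l\in I_j}q_l(w)\nabla h_l(w)\Big)^{\!\top}.$$

The server maintains an approximation $\widehat M$ and uses it as a preconditioner.

**Probes.** Given points $x,z$ and a number $\alpha$, a *probe* sets $y=(1-\alpha)x+\alpha z$ and approximately minimizes

$$H(u)+\tfrac\tau2\|u-y\|^2\quad\text{over }\ \|u-y\|\le r.\tag{5}$$

It starts at $y$ and takes $\lceil C\ln N\rceil$ projected gradient steps of size $1/72$ in the metric $P=\widehat M^\top\widehat M+\tau I$, for a large absolute constant $C$. Let $u$ be the result, $g=\nabla H(u)$, and $\omega(t)=t\min\{r,t/\tau\}$. The probe returns the first label that applies:

- **descent**, if $\min\{H(u),H(\frac{u+x}2)\}\le H(x)-\delta$;
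- **cut**, if $H(u)+\langle g,y-u\rangle\ge H(x)-\alpha\Gamma/8+\omega(\|g\|)$;
- **low**, if $H(u)\le H(x)$;
- **high**, otherwise.

For an integer $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared.

> **Algorithm 2: One phase.** Set $z=x_0$. For $k=0,\dots,50N-1$:
> 1. If $k\ge1$, evaluate $H$ at $(x_k+x_{k^-})/2$. Build $\widehat M_k$ as in Lemma 6.2.
> 2. Using $x=x_k$ and $\widehat M_k$, bisect over the multiples of $1/(60N^2)$ in $[0,1/N]$. A low probe replaces the left endpoint and a high probe replaces the right endpoint. Stop at a descent or a cut. If the endpoints become adjacent, probe the right one and stop.
> 3. After a cut with $g\ne0$, set $z\leftarrow z-sg/\|g\|$.
> 4. Let $x_{k+1}$ be the point of least $H$ evaluated so far, including $x_0$.
>
> Return whichever of $x_0$ and $x_{50N}$ has smaller $\Psi$.

### 6.2 Theoretical Analysis

Define the midpoint gap $\mathcal G(x,x')=\frac12(H(x)+H(x'))-H(\frac{x+x'}2)$. Part (b) of the next lemma is the key step. It shows that this one observable number controls changes in both the clients' weights and their gradients.

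**Lemma 6.1 (Curvature).** Under Assumptions 5.1 and 5.2, $\mu I\preceq\nabla^2H-M^\top M\preceq LI$ almost everywhere. For $x,x'\in\mathcal W$:

(a) $\|M(x)\|_F^2\le\zeta^2/\theta$.

(b) $\|M(x)-M(x')\|_F^2\le400\gamma^2\,\mathcal G(x,x')/\theta^2$.

(c) If $\|w-x\|\le3r$, then $M(w)^\top M(w)\preceq4M(x)^\top M(x)+LI$. The same inequality holds with $w$ and $x$ exchanged.

**Lemma 6.2 (Tracking).** Assume also (2), and let $\beta\in(0,1)$. With $O(N\log^3N+N\log(1/\beta))$ rounds in total, the server can build the matrices $\widehat M_k$ so that, with probability at least $1-\beta$,

$$\|\widehat M_k-M(x_k)\|_{\rm op}\le\sqrt\tau\quad\text{for all }k.$$

**Lemma 6.3 (Progress).** On the event in Lemma 6.2, Algorithm 2 returns $x$ with $\Psi(x)-\min\Psi\le\Gamma/2$. Its probes use $O(N\log^2N)$ rounds.

**Theorem 6.4 (Matching mechanism).** Under Assumptions 5.1 and 5.2, let $\epsilon\ge0$ and $0<\nu\le D$. For each of CAP and DEV, a randomized aggregating mechanism returns a $\nu$-solution in

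$$\widetilde O\big(\sqrt\kappa+\rho^{1/3}\big)$$

rounds. The hidden factor is polylogarithmic in $n,\kappa,1+\rho$ and $D/\nu$, and does not depend on $d$. For CAP, every realized output satisfies $\max_i\Delta_i\le\epsilon+\nu$.

### 6.3 Discussion

In the regime where the bounds match, fairness costs only logarithmic factors when $\nu\gtrsim\zeta^2/(\mu\kappa^{3/2})$. At finer accuracy, heterogeneity determines the number of rounds. Adaptive client sampling and reweighting, which [1] suggests as future directions, are choices of the coefficients in Algorithm 1. They therefore cannot improve the exponent $1/3$.

## 7 Conclusion

For smooth, strongly convex losses in large federations, the two fairness formulations of [1] have the same round complexity under gradient aggregation, up to logarithms. Fairness adds a term of order $(\zeta^2/(\mu\nu))^{1/3}$ to the cost of unlearning.

## A Proof of Lemma 5.3

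For a square standard Gaussian matrix $B$ and a fixed vector $b'\neq0$,

$$\|B^{-1}b'\|\ \overset{d}{=}\ \|b'\|/|Z|,\qquad Z\sim N(0,1).\tag{6}$$

Indeed, $1/\|B^{-1}e_1\|$ is the distance from the first row of $B$ to the span of the other rows. Rotation invariance gives the general case.

Fix the algorithm's randomness. Pad it to $k-1$ queries and append the query $Ax$. We construct an increasing family of $\sigma$-fields $\mathcal F_t$, matrices $U_t,Y_t\in\mathbb R^{m\times(m-t)}$ with orthonormal columns, and vectors $b_t$. With $B_t=Y_t^\top AU_t$, they satisfy:

1. The first $t$ answers, $U_t,Y_t,b_t$ and $A-Y_tB_tU_t^\top$ are $\mathcal F_t$-measurable.
2. $B_t$ is standard Gaussian and independent of $\mathcal F_t$.
3. $B_tU_t^\top v=b_t$.
4. $U_t^\top y=0$ for every query $Ay$ made so far.

Start with $U_0=Y_0=I$ and $b_0=b$. At step $t$, write $j=m-t$. We rotate the two bases, rotating $b_t$ together with $Y_t$, and then delete their first columns.

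**A query $Ay$.** Rotate $U_t$ so that $U_t^\top y$ is a multiple of $e_1$. Reveal the first column $\xi\in\mathbb R^j$ of $B_t$, which determines the answer. Rotate $Y_t$ so that this column becomes $\|\xi\|e_1$, and reveal the first row. Now

$$B_t=\begin{pmatrix}\|\xi\|&*\\0&B_{t+1}\end{pmatrix}.$$

The rotations do not depend on the other columns, so $B_{t+1}$ is Gaussian and independent of everything revealed. Delete the first coordinate of $b_t$ to obtain $b_{t+1}$. All four properties persist. If $\xi_1$ denotes the component of $\xi$ along $b_t$, then

$$\mathbb E\Big[\frac{\|b_t\|^2}{\|b_{t+1}\|^2}\,\Big|\,\mathcal F_t\Big]=\mathbb E\frac{\|\xi\|^2}{\|\xi\|^2-\xi_1^2}=1+\frac1{j-3}\le\frac j{j-4}.$$

**A query $A^\top y$.** The transposed procedure gives

$$B_t=\begin{pmatrix}\|\eta\|&0\\\xi&B_{t+1}\end{pmatrix},$$

with independent standard Gaussian vectors $\eta\in\mathbb R^j$ and $\xi\in\mathbb R^{j-1}$. Here the rotation of $Y_t$ is $\mathcal F_t$-measurable. Write $b_t=(\beta,b')$. Eliminating the first unknown gives property 3 with $b_{t+1}=b'-\beta\xi/\|\eta\|$.

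By scaling, suppose $\|b_t\|=1$, and put $a=\|b'\|$. Split $\xi$ into its component $\xi_1$ along $b'$, using any direction if $b'=0$, and the remainder $\xi_\perp\in\mathbb R^{j-2}$. The two planar vectors

$$\Big(a-\frac{\beta\xi_1}{\|\eta\|},\ \frac{\beta\|\xi_\perp\|}{\|\eta\|}\Big)\qquad\text{and}\qquad\Big(a,\ \frac{a\xi_1+\beta\|\eta\|}{\|\xi_\perp\|}\Big)$$

have inner product $a^2+\beta^2=1$, and the first has norm $\|b_{t+1}\|$. By Cauchy–Schwarz and $\mathbb E\|\xi_\perp\|^{-2}=1/(j-4)$,

$$\mathbb E\big[\|b_{t+1}\|^{-2}\mid\mathcal F_t\big]\le a^2+\frac{a^2+\beta^2j}{j-4}\le\frac j{j-4}.$$

**Conclusion.** Properties 2 and 3, together with (6), give

$$\mathbb E\|U_k^\top v\|^{-2}=\mathbb E\|b_k\|^{-2}\le\prod_{j=m-k+1}^m\frac j{j-4}=1+O(k/m).$$

Also $\mathbb E\|v\|^{-2}=1$ by (6). Since $U_k^\top x=0$,

$$\frac{\cos^2\angle(x,v)}{\|v\|^2}\le\frac{\|v\|^2-\|U_k^\top v\|^2}{\|v\|^4}\le\frac1{\|U_k^\top v\|^2}-\frac1{\|v\|^2}.$$

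Taking expectations proves the lemma. ∎

## B Proof of Theorem 5.4

Rescale the model so that $\mu=1$. This preserves $\kappa$, $\rho$ and $\zeta^2/\mu$. Take $w^o=0$. In each construction, a departing client with loss $\frac12\|w-w_J\|^2$ and a suitable $w_J$ makes $w^o$ the exact original optimum.

Let $A,b,v$ be as in Lemma 5.3. Define the event

$$\mathcal E=\big\{\|A\|\le3\sqrt m,\quad\|A^{-1}\|\le100\sqrt m,\quad\tfrac13\le\|v\|\le20\big\}.$$

We use the bounds $\Pr[\|A\|>3\sqrt m]\le e^{-m/2}$ from [14] and $\Pr[\|A^{-1}\|\ge t]\le2.35\sqrt m/t$ from [15]. With (6), they give $\Pr[\mathcal E]\ge0.9$.

We build two families of instances. Both satisfy the assumptions on $\mathcal E$, and in both a round can be simulated with two matrix queries. We show that, for every $A\in\mathcal E$, a block $x\in\mathbb R^m$ of any $\nu$-solution satisfies

$$\mathbb E\|x\|^2\le2500\nu,\qquad\mathbb E\langle x,v/\|v\|\rangle\ge\sqrt\nu/600.\tag{7}$$

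These expectations are over the mechanism's randomness only.

By Cauchy–Schwarz, (7) bounds $\mathbb E\cos^2\angle(x,v)$ below by an absolute constant. Average over $A$ and apply Lemma 5.3 with $k=2T+1$. This gives $T+1=\Omega(m)$, which also holds if $2T+1>m/2$. If a choice of $m$ below is less than 16, the corresponding bound is trivial for small $c_0$.

If $d$ exceeds the dimension used, add half the squared norm of the unused coordinates to every loss. This only increases $V$ and each $\Delta_i$, and leaves $Q$ unchanged. If $n$ exceeds the number of clients used, duplicate clients and split their weights.

### B.1 The heterogeneity term

By Kashin's theorem [16], there are an absolute constant $c_K>0$ and a matrix $E\in\mathbb R^{2m\times m}$ with orthonormal columns such that $\|Ey\|_1\ge c_K\sqrt m\|y\|$ for all $y$. Denote its rows by $E_j$.

Write $w=(s,t,x)\in\mathbb R\times\mathbb R\times\mathbb R^m$, and set

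$$a=\sqrt{8\epsilon},\qquad c=50\sqrt\nu,\qquad\sigma=4800\,cm/c_K,$$

$$\psi(w)=\tfrac12t^2-ct+\tfrac12\|x\|^2,\qquad F(w)=\tfrac12s^2-as+\psi(w).$$

Use $8m$ equally weighted clients. Half of them have loss $F(w)-as$. The others have the losses

$$F(w)+as\pm\sigma\langle E_j,Ax-tb\rangle,\qquad j=1,\dots,2m.$$

The average loss is $F$, every Hessian is $I$, and $V(w^o)=4\epsilon+1250\nu\le D$. On $\mathcal E$,

$$\|\nabla f_i-\nabla F\|^2\le a^2+10\sigma^2m=8\epsilon+O(\nu m^3).$$

Since $8\epsilon\le\zeta^2/2$, we may take $m$ to be a small constant times $\min\{n,d,\rho^{1/3}\}$, rounded down. One product with $A$ determines all the losses. One product with $A^\top$ determines any weighted sum of gradients.

**A reference model.** Take $s=a/2$, $t=c/(1+\|v\|^2)$ and $x=tv$. At this point,

$$\psi=-\frac{c^2}{2(1+\|v\|^2)}\le-3\nu.$$

Every cap holds there, and $\bar\Delta\le-3\epsilon-3\nu$. If $\epsilon=0$, then also $Q=0$.

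**Any solution.** Let $W$ be a $\nu$-solution with mean $(\bar s,\bar t,\bar x)$. Put

$$R=\frac\sigma{4m}\|E(A\bar x-\bar tb)\|_1.$$

For CAP, we have $\max_i\Delta_i(W)\ge\mathbb E[\frac12s^2+\psi]+R$. Adding the two conditions of Definition 4.1 gives

$$\mathbb E[s^2-as+2\psi]+R\le(-3\epsilon-2\nu)+(\epsilon+\nu).$$

Since $s^2-as\ge-2\epsilon$, it follows that

$$2\mathbb E\psi+R\le-\nu.\tag{8}$$

For DEV, we have $a=0$ and $Q(W)=R$. Comparison with the reference model gives $2\mathbb E\psi+R\le-5\nu$, so (8) holds again.

Now $2\psi\ge\|x\|^2-c^2$, so (8) gives $\mathbb E\|x\|^2\le2500\nu$. Also $2\psi\ge-2ct$, so $R+\nu\le2c\bar t$. On $\mathcal E$,

$$R\ge\frac{\sigma c_K}{400m}\|\bar x-\bar tv\|=12c\|\bar x-\bar tv\|.$$

Therefore $\|\bar x-\bar tv\|\le\bar t/6$ and $\bar t\ge\nu/(2c)$. As $\|v\|\ge1/3$, we get $\langle\bar x,v/\|v\|\rangle\ge\bar t/6\ge\sqrt\nu/600$. This proves (7).

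### B.2 The conditioning term

This term is classical, and we derive it from the same lemma for completeness. Give every client the loss

$$F(x)=\tfrac12\|x\|^2+\tfrac{Km}2\|Ax-\sqrt\nu\,b\|^2,$$

where $K$ is a large absolute constant. On $\mathcal E$, its smoothness is at most $1+9Km^2$, and $V(w^o)\le Km\nu/2$. So we may take $m$ to be a small constant times $\min\{d,\sqrt\kappa\}$.

Here $Q=0$ and $V^*_\epsilon=0$. Since $F(\sqrt\nu\,v)\le200\nu$, any $\nu$-solution has $\mathbb EF\le201\nu$. Hence $\mathbb E\|x\|^2\le402\nu$. For large $K$, Jensen's inequality also gives

$$\|\mathbb Ex-\sqrt\nu\,v\|\le100\sqrt{402\nu/K}\le\sqrt\nu/6.$$

These two bounds imply (7). The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## C Proof of Lemma 6.1

Each claim is preserved by averaging over groups, so consider a single group. The gradient of $H$ is locally Lipschitz, and almost everywhere

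$$\nabla^2H=M^\top M+\sum_iq_i\nabla^2h_i.$$

This proves the Hessian claim. Part (a) holds because $\theta\|M\|_F^2$ is the variance of $\nabla h_i$ under $q$, which is at most $\sum_iq_i\|\nabla h_i-\nabla F\|^2$.

**Part (b).** Write $q=q(x)$, $q'=q(x')$ and $\mathcal G=\mathcal G(x,x')$. Let $G_i$ be the midpoint gap of $h_i$, and put $d_i=\nabla h_i(x)-\nabla h_i(x')$.

Every convex $L$-smooth function satisfies

$$h(w)\ge h(y)+\langle\nabla h(y),w-y\rangle+\frac{\|\nabla h(w)-\nabla h(y)\|^2}{2L}.$$

Apply this with $y=(x+x')/2$ and $w=x,x'$, and average. This gives $\|d_i\|^2\le8LG_i$.

The definitions give the identity $e^{-\mathcal G/\theta}=\sum_i\sqrt{q_iq_i'}\,e^{-G_i/\theta}$. Consequently,

$$\tfrac12\|\sqrt q-\sqrt{q'}\|^2+\sum_i\sqrt{q_iq_i'}\,(1-e^{-G_i/\theta})=1-e^{-\mathcal G/\theta}\le\mathcal G/\theta.\tag{9}$$

Choose $i_0$ minimizing $\|d_i\|$. Set $a_i=\nabla h_i(x)-\nabla h_{i_0}(x)$, and define $a_i'$ in the same way at $x'$. Both have norm at most $2\zeta$, and $a_i-a_i'=d_i-d_{i_0}$. Thus

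$$\|a_i-a_i'\|^2\le\min\{32LG_i,16\zeta^2\}\le32\gamma^2\min\{G_i/\theta,1\}\le64\gamma^2(1-e^{-G_i/\theta}).$$

Let $S$ and $S'$ have rows $\sqrt{q_i}\,a_i^\top$ and $\sqrt{q_i'}\,a_i'^\top$. Row $i$ of $S-S'$ has norm at most

$$(q_iq_i')^{1/4}\|a_i-a_i'\|+2\zeta\,|\sqrt{q_i}-\sqrt{q_i'}|.$$

By (9), $\|S-S'\|_F\le(8+2\sqrt2)\gamma\sqrt{\mathcal G/\theta}$.

Finally, $\sqrt\theta\,M(x)=(I-\sqrt q\sqrt q^\top)S$, and likewise at $x'$. By (9), the two projections differ by at most $2\sqrt{2\mathcal G/\theta}$ in operator norm. Since $\|S'\|_F\le2\zeta$,

$$\sqrt\theta\,\|M(x)-M(x')\|_F\le(8+6\sqrt2)\gamma\sqrt{\mathcal G/\theta}\le20\gamma\sqrt{\mathcal G/\theta}.$$

**Part (c).** Between $x$ and $w$, each difference $h_i-h_l$ changes by at most $6\zeta r+\frac92Lr^2\le0.645\,\theta<\theta\ln2$. Therefore $q_i(w)/q_i(x)\in[\frac12,2]$. Each gradient changes by at most $3Lr$. For any vector $y$,

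$$\theta\|M(w)y\|^2=\min_c\sum_iq_i(w)\big(\langle\nabla h_i(w),y\rangle-c\big)^2\le4\theta\|M(x)y\|^2+36L^2r^2\|y\|^2.$$

We have $36L^2r^2\le L\theta$, which gives the claim. The same computation applies with $w$ and $x$ exchanged. ∎

## D Proof of Lemma 6.2

**Available products.** The vector $M(x)^\top y$ is a linear combination of client gradients whose coefficients are determined by $y$ and the reported losses. It costs one round.

For a unit vector $y$, the quotient $(f_i(x+hy)-f_i(x))/h$ is within $Lh/2$ of $\langle\nabla f_i(x),y\rangle$. Hence $M(x)y$ can be computed to any prescribed accuracy in two rounds.

**Low-rank approximation.** We use the following consequence of [17, Corollary 10.9]. Let $m\ge4$, and let $\Pi$ project onto the span of $X^\top y_1,\dots,X^\top y_{2m}$, where the $y_i$ are independent standard Gaussian vectors. For an absolute constant $C_1$, with probability at least $1-6e^{-m}$,

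$$\|X-X\Pi\|_{\rm op}\le C_1\|X\|_F/\sqrt m.$$

If $2m$ exceeds a dimension of $X$, the error is zero almost surely. Computing $X\Pi$ takes at most $2m$ products on each side.

**Dyadic differences.** Put $X_0=M(x_0)$ and $X_k=M(x_k)-M(x_{k^-})$. By (3), (4) and Lemma 6.1, $\|X_k\|_F^2\le\tau\phi_k$, where

$$\phi_0=N,\qquad\phi_k=\mathcal G(x_k,x_{k^-})/\delta.$$

The server knows $\phi_k$ once it has evaluated the midpoint in step 1.

The values $H(x_k)$ do not increase, and that midpoint is a candidate for $x_{k+1}$. Therefore

$$\mathcal G(x_k,x_{k^-})\le H(x_{k^-})-H(x_{k+1}).$$

Among indices $k$ with the same lowest nonzero binary digit, the intervals $[k^-,k+1]$ have disjoint interiors. By (4), their midpoint gaps sum to at most $2\Gamma$. With $b=\lceil\log_2(50N)\rceil+1$, we obtain

$$\sum_k\phi_k\le N+2b\Gamma/\delta=(1+32b)N.$$

**Construction.** Approximate $X_k$ using fresh Gaussian vectors and

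$$m_k=\lceil4C_1^2b^2\phi_k+\ln(300N/\beta)\rceil.$$

Choose the finite differences so that they add operator-norm error at most $\sqrt\tau/(2b)$. The resulting matrix $\widehat X_k$ has error at most $\sqrt\tau/b$, except with conditional probability $\beta/(50N)$.

Set $\widehat M_0=\widehat X_0$ and $\widehat M_k=\widehat M_{k^-}+\widehat X_k$. Each $\widehat M_k$ is a sum of at most $b$ approximations, so a union bound gives the stated accuracy. The number of rounds is $O(\sum_km_k)=O(Nb^3+N\log(N/\beta))$. ∎

## E Proof of Lemma 6.3

Fix an iteration and write $x=x_k$. Call $u_0$ an *anchor* if $H(u_0)\le H(x)$ and $\mathcal G(u_0,x)\le\delta$. The point $x$ is an anchor. So is the output of any low probe, because that probe failed the descent test.

**Step 1: probes near an anchor are accurate.** Suppose a probe has $\alpha\ge1/(60N^2)$ and its center $y$ is within $2r$ of an anchor $u_0$. We claim that its output satisfies

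$$\langle g,y-u\rangle\ge\omega(\|g\|)-\alpha\Gamma/16.\tag{10}$$

By (3), (4) and Lemma 6.1(b), $\|M(u_0)-M(x)\|_{\rm op}\le\sqrt\tau$. Whenever $\|X-X'\|_{\rm op}\le\sqrt\tau$, the matrices $X^\top X+\tau I$ and $X'^\top X'+\tau I$ are within a factor 3 of each other in the semidefinite order.

Apply this fact twice, and then apply Lemma 6.1(c) at $u_0$. The Hessian of (5) lies between $P/36$ and $72P$ almost everywhere on the probe's ball. Each projected gradient step therefore contracts the squared $P$-distance to the minimizer $u^*$ of (5) by a factor $1-1/2592$.

By (3) and Lemma 6.1(a), $\tau I\preceq P\preceq5N\tau I$. So $\lceil C\ln N\rceil$ steps give $\|u-u^*\|\le\alpha r/144$.

On the ball of radius $3r$ about $u_0$, Lemma 6.1 shows that $H$ has smoothness at most $4\gamma^2/\theta\le\Gamma/r^2$. A step of length $r$ from $u_0$ cannot decrease $H$ by more than $2\Gamma$, so $\|\nabla H(u_0)\|\le2.5\Gamma/r$. Hence $\|\nabla H\|\le5.5\Gamma/r$ on that ball.

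The function $\omega$ is $2r$-Lipschitz. It follows that

$$e(u)=\omega(\|\nabla H(u)\|)-\langle\nabla H(u),y-u\rangle$$

is $(9\Gamma/r)$-Lipschitz on the probe's ball. By the optimality conditions for (5), $y-u^*$ points along $\nabla H(u^*)$ and has length $\min\{r,\|\nabla H(u^*)\|/\tau\}$. Thus $e(u^*)=0$, and (10) follows.

If such a probe fails the cut test, (10) gives $H(u)<H(x)-\alpha\Gamma/16$. So it is never high, and at $\alpha=1/N$ it is a descent or a cut.

**Step 2: every bisection ends in a descent or a cut.** Let $x^*$ minimize $H$. By (4) and strong convexity, both $x_0$ and $x$ are within $\sqrt{4\Gamma/\mu}=4\sqrt N s$ of $x^*$. Also $\|z-x_0\|\le50Ns$. Hence

$$\|z-x\|\le58Ns\le58N^2r,$$

and adjacent grid values give centers at distance at most $r$.

The left endpoint is always either zero or low, so its center is within $r$ of an anchor. If the endpoints become adjacent, Step 1 applies to the right endpoint. Probes are deterministic, so this endpoint cannot have been labeled high earlier. It must be $1/N$, where the probe is a descent or a cut.

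**Step 3: counting iterations.** Suppose $H(x_k)-H(x^*)>\Gamma/4$ throughout the phase. By (4), there are at most $2\Gamma/\delta=32N$ descents.

At a cut, consider the tangent $l(w)=H(u)+\langle g,w-u\rangle\le H(w)$. We have $l(y)\le(1-\alpha)H(x)+\alpha l(z)$. Combining this with the cut test and $\alpha\le1/N$ gives

$$\langle g,z-x^*\rangle=l(z)-l(x^*)\ge H(x)-H(x^*)+\frac{l(y)-H(x)}\alpha\ge\frac\Gamma8+N\omega(\|g\|).$$

In particular, $g\ne0$. If $\|g\|\ge\tau r$, the right side is at least $Nr\|g\|\ge s\|g\|$. Otherwise, the arithmetic–geometric mean inequality bounds it below by $\|g\|\sqrt{N\Gamma/(2\tau)}\ge s\|g\|$.

Each cut therefore decreases $\|z-x^*\|^2$ by at least $s^2$. This quantity starts at no more than $16Ns^2$, so there are at most $16N$ cuts. Descents and cuts then account for at most $48N$ of the $50N$ iterations, contradicting Step 2.

Since $H(x_k)$ does not increase, $H(x_{50N})\le\min H+\Gamma/4$. Hence $\Psi(x_{50N})\le\min\Psi+\Gamma/2$. Each iteration uses $O(\log N)$ probes of $O(\log N)$ rounds each. ∎

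## F Proof of Theorem 6.4

Put $\eta=\nu/4$. By (1), $\min\Psi\ge-D$. Start at $w^o$ and run phases with $\Gamma=D,D/2,\dots$ while $\Gamma>\eta$. If a phase exceeds the round budget of Lemmas 6.2 and 6.3, stop it and keep its starting point. This can happen only after an earlier failure.

There are $O(\log(D/\eta))$ phases, and in each of them

$$N=O\big(\sqrt\kappa+(\ell\kappa)^{1/3}+(\ell^2\rho)^{1/3}\big).$$

Divide a failure probability $\beta$ among the phases. The resulting solver always returns $w$ with $\Psi(w)\le0$. With probability at least $1-\beta$, it also has $\Psi(w)\le\min\Psi+\eta$. For the choices of $\beta$ below, it uses $\widetilde O(\sqrt\kappa+\rho^{1/3})$ rounds.

**DEV.** Take $\beta=\nu/(4D)$. The expected excess of $2\Psi$ is at most $2\eta+2\beta D=\nu$. By Jensen's inequality, $Q(W)$ is at most the expected value of $Q$ at the realized model. Hence $W$ is a $\nu$-solution.

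**CAP.** Let $t^*=V(w^o)-V^*_\epsilon\in[0,D]$. For a trial value $t$, run the solver on $\Psi_t$, and accept if its output has $\Psi_t(w)\le-t+\eta$. An accepted output satisfies

$$\bar\Delta(w)\le\min\{0,-t+\eta\},\qquad\max_i\Delta_i(w)\le\epsilon+\eta.$$

If $t\le t^*$, then $\min\Psi_t\le-t$, so $t$ is accepted unless the solver fails.

Bisect $[0,D]$ down to width $\eta$, starting with $t=0$ accepted at $w^o$. Return the model of the largest accepted value. Choose the failure probabilities of these $O(\log(D/\eta))$ calls to sum to at most $\nu/(2D)$.

The output always satisfies $\max_i\Delta_i\le\epsilon+\eta$. If no call fails, its verification error is at most $V^*_\epsilon+2\eta$. Otherwise it is at most $V(w^o)\le D$. Therefore $V(W)\le V^*_\epsilon+\nu$. ∎

## G Limitations

The two bounds differ by logarithmic factors, and we do not determine the complexity when $n$ or $d$ is small. The lower bound concerns Algorithm 1 and does not cover arbitrary client messages. Only its heterogeneity term is shown to survive local steps.

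The upper bound uses exact losses and gradients. It also needs a heterogeneity bound for every client, which is stronger than the mean-square condition in [1, Assumption 5.1]. Finally, as in [1], $V$ measures unlearning by excess loss and gives no indistinguishability guarantee.
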